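# Ensemble Size Bounds for the Nonlinear Ensemble Adjustment Filter in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the first order nonlinear ensemble adjustment filter (NLEAF) of Lei and Bickel. Their guarantee is asymptotic, covers one update in fixed dimension, and needs regularity conditions. We identify the almost sure limit of the update whenever the posterior mean exists, and give a finite-sample bound. For independent, identically distributed coordinates, the required ensemble size is exponential in the dimension, with the mutual information as the exact exponent.

Our main result is that a polynomial size suffices for Kalman-level accuracy when observations are assimilated one at a time. We assume linear dynamics, an analytic observation noise density and sub-exponential errors. After $K$ scalar observations, about $K^{9/2}$ particles, up to logarithms and powers of the tail scale, bring the NLEAF as close to the Bayes mean of a linear functional as the Kalman filter is, in truncated mean square. The ensemble is also calibrated. It is consistent in Gaussian models. For bounded independent coordinates observed in Gaussian noise its mean is consistent, although the Kalman filter is biased. No localization or stability assumption is used.

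## 1 Introduction

In a state space model a Markov chain $X_t\in\mathbb R^p$ is seen only through noisy measurements $Y_t$. The filtering problem is to approximate the law of $X_t$ given $Y_1,\dots,Y_t$, and an ensemble filter does this with $n$ simulated particles. Each particle costs a run of the dynamics, so it matters how fast $n$ must grow with the size of the problem.

The ensemble Kalman filter (EnKF) moves its particles by a linear regression. Moderate ensembles suffice for a linear Gaussian update [1], but in other models its limit is generally biased [5, 12]. The particle filter reweights its particles. It is consistent but typically needs exponentially many of them [3, 6]. Localization avoids this when correlations decay in space [15].

Lei and Bickel [13, 14] proposed the NLEAF, which keeps the form of the EnKF update but estimates the conditional mean by importance sampling. Their main theorem [13, Theorem 1] concerns one update in fixed dimension. It bounds the asymptotic error by a number $\eta$ that measures how much the shape of the posterior varies with the observation. Hoang et al. [9] later computed the first two moments of the infinite-ensemble update.

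The strongest finite-sample result we know for general nonlinear updates is that of Jorgensen et al. [10]. For update maps satisfying a Lipschitz condition, they couple the particles to their mean-field limit at rate $n^{-1/2}$ over a fixed number of steps. They allow nonlinear dynamics, and apply the result to the EnKF and the stochastic map filter [16]. Their proof multiplies the error by a constant at every step, and their comparison is with the mean-field limit, not the Bayes filter. These results leave open whether the NLEAF can work in high dimensions without localization.

We show that the answer depends on how the observations are processed. For the joint update we remove the regularity conditions of [13], find the exact limit, and locate the exponential threshold for $n$ in product models. For the serial update in linear, possibly non-Gaussian models, we compare the ensemble directly with the Bayes filter. The bound is polynomial in the number of steps and does not involve $p$. To our knowledge it is the first such bound for the NLEAF.

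Section 2 recalls the algorithm, Section 3 states the results, and Section 4 treats two examples. All proofs are in Appendix A. The letter $C$ denotes universal constants, and $a\wedge b=\min(a,b)$.

## 2 Background

### 2.1 The NLEAF at a single time step

Let $X\in\mathbb R^p$ have the forecast distribution, and let $Y$ have conditional density $g(y;x)$. Put $\bar g(y)=Eg(y;X)$. Call $y$ *regular* if $0<\bar g(y)<\infty$ and $E|X|g(y;X)<\infty$. For such $y$ the posterior mean is $m(y)=E[Xg(y;X)]/\bar g(y)$. We assume throughout that $Y$ is almost surely regular.

**The first order NLEAF (joint update)**

1. Given independent copies $x^{(1)},\dots,x^{(n)}$ of $X$, draw $y^{(i)}\sim g(\cdot;x^{(i)})$.
2. Set $\hat m(\cdot)=\sum_i x^{(i)}g(\cdot;x^{(i)})\big/\sum_i g(\cdot;x^{(i)})$, with $0/0=0$.
3. On observing $y$, output
$$x_u^{(i)}=\hat m(y)+x^{(i)}-\hat m(y^{(i)}).\tag{1}$$

We write $\hat F_u(\cdot|y)$ for the empirical law of the output and $F_u(\cdot|y)$ for the posterior.

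### 2.2 The bias of the update

Let $R$ be the law of $X-m(Y)$ and $R_y$ its conditional law given $Y=y$. With TV denoting total variation distance, put
$$\eta(y)=\mathrm{TV}(R,R_y),\qquad \eta=\sup_{y,y'}\mathrm{TV}(R_y,R_{y'}).$$
Since $R$ is a mixture of the $R_{y'}$, we have $\eta(y)\le\eta$. Let $F_\infty(\cdot|y)$ be $R$ shifted by $m(y)$. This is the infinite-ensemble update studied in [9].

The theorem of [13] assumes that $X$ has a positive density, that $g$ is positive and bounded, and that $xg$ is bounded locally uniformly in $y$. It also assumes that $g$ and $xg$ are locally Lipschitz in $y$ with a square-integrable constant. Every $y$ is then regular. The conclusion is that
$$\limsup_n|\hat F_u(A|y)-F_u(A|y)|\le\eta\quad\text{a.s.}\tag{2}$$
for every Borel set $A$ whose boundary has Lebesgue measure zero.

Our finite-sample bounds concern a linear functional $\theta^TX$. A *test function* is a 1-Lipschitz map $\varphi:\mathbb R\to[0,1]$, and $F(\varphi)$ means $\int\varphi(\theta^Tx)F(dx)$.

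## 3 The ensemble size of the NLEAF

### 3.1 The joint update

Put $L=g(Y;X)/\bar g(Y)$, so that $E\log L$ is the mutual information. Define
$$\rho=\theta^T(X-m(Y)),\qquad \beta_n^2=E\big[(1+\rho^2)(1\wedge L/n)\big].$$

**Theorem 1.**

*(a) For every regular $y$, almost surely $\hat m(y)\to m(y)$ and $\hat F_u(\cdot|y)\to F_\infty(\cdot|y)$ weakly. Moreover $\mathrm{TV}(F_\infty(\cdot|y),F_u(\cdot|y))=\eta(y)$. If $X$ has a density, then $\hat F_u(A|y)\to F_\infty(A|y)$ a.s. for every Borel $A$ with Lebesgue-null boundary.*

*(b) If $Y$ is independent of the ensemble, then for every $n$ and every test function,*
$$E|\hat F_u(\varphi|Y)-F_\infty(\varphi|Y)|\le 51\,\beta_n .$$

*(c) For every $y$, $n$ and $t>0$,*
$$E\big[1\wedge|\theta^T(x_u^{(1)}-\hat m(y))|\big]\le P(L\le ne^t)+2e^{-t}E|\rho| .$$

Part (a) contains (2). In (b), $\beta_n\to0$ whenever $E\rho^2<\infty$, and $\beta_n=O(n^{-1/2})$ whenever $E(1+\rho^2)L<\infty$. Part (c) describes collapse: if $n$ is too small, every synthetic observation identifies the particle that generated it. The truncation behind (b) and (c) follows Chatterjee and Diaconis [6].

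**Corollary 2.** *Suppose the pairs $(X(k),Y(k))$, $k\le p$, are independent copies of a fixed pair with $EX(1)^2<\infty$ and mutual information $I\in(0,\infty)$. Let $\theta^TX=X(1)$ and $p\to\infty$. If $\liminf p^{-1}\log n>I$, then $\beta_n\to0$. If $\limsup p^{-1}\log n<I$, then the left side in (c) tends to $0$, so the first coordinate of the ensemble collapses to a point.*

### 3.2 The serial update and its regression form

Consider $K$ scalar observations of a linear system:
$$X_k=A_kX_{k-1}+W_k,\qquad Y_k=h_k^TX_k+\epsilon_k,\qquad k=1,\dots,K.\tag{3}$$
The variables $X_0,W_k,\epsilon_k$ are independent with finite second moments, and $\epsilon_k$ has mean zero and density $g_k>0$. None of them need be Gaussian, and the matrices $A_k$ are arbitrary.

A vector observation with independent noise coordinates is handled one coordinate at a time, with $A_k=I$ and $W_k=0$ in between. Such serial processing is standard [2, 16]. The *static* case, where always $A_k=I$ and $W_k=0$, is a single update from an arbitrary forecast law. There a nonlinear observation function can be included by appending its values to the state, as in [2].

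**The serial NLEAF**

1. Draw independent copies $x_0^{(i)}$ of $X_0$, $i\le n$.
2. At step $k$, using fresh copies of the noises, set $x_f^{(i)}=A_kx_{k-1}^{(i)}+W_k^{(i)}$ and $y^{(i)}=h_k^Tx_f^{(i)}+\epsilon_k^{(i)}$.
3. Form $\hat m_k$ from the $x_f^{(i)}$ with likelihood $g_k(y-h_k^Tx)$, and set $x_k^{(i)}=\hat m_k(Y_k)+x_f^{(i)}-\hat m_k(y^{(i)})$.

This is the algorithm of [13] applied $K$ times, with no modification. Let $(X_k^{(i)},Y_k^{(i)})_k$ solve (3) with the random numbers of particle $i$. These are $n$ independent copies of the model, independent of the actual data $Y=(Y_1,\dots,Y_K)$. Let $\mathcal S$ be the $\sigma$-field they generate, and let $P_k$ be the error covariance of the Kalman filter after step $k$.

**Lemma 3.** *There are $\mathcal S$-measurable functions $c_k$ of the first $k$ observations such that $\hat m_k(Y_k)=c_k(Y)$ and*
$$x_k^{(i)}=c_k(Y)+r_k^{(i)},\qquad r_k^{(i)}=X_k^{(i)}-c_k(Y^{(i)}).\tag{4}$$
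*For every $n$, $E\,r_k^{(i)}r_k^{(i)T}\preceq P_k$.*

Thus $K$ serial steps amount to one update of the form (1), with a different regression estimate. The covariance bound parallels an observation of [8] for the EnKF. It does not by itself give accuracy, since a collapsed ensemble also satisfies it. We must show that $c_K$ does not overfit.

### 3.3 The main theorem

Fix the target $Z=\theta^TX_K$. Put $Z_k=h_k^TX_k$ for $k\le K$ and $Z_{K+1}=Z$. For $j\le K+1$ let $\mu_j=E(Z_j|Y_1,\dots,Y_{j-1})$, and let $\lambda_j$ be the best affine predictor of $Z_j$ from the same data, which the Kalman filter computes. Define
$$\Delta_j=E(\lambda_j-\mu_j)^2,\qquad \Delta=\Delta_{K+1},\qquad\mu=\mu_{K+1}.$$
So $\Delta$ is the mean squared distance of the Kalman filter from the Bayes mean. The NLEAF estimate is $\hat\mu=\theta^T\hat m_K(Y_K)$, and its ensemble is $z^{(i)}=\theta^Tx_K^{(i)}$. The quantities $\hat F_u$, $F_u$, $F_\infty$ and $\eta(y)$ now refer to $Z$ given all of $Y$.

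We use the following conditions, with constants $s,V\ge1$.

**(B1)** $|g_k^{(r)}(u)|\le r!$ for all $k$, all $r\ge0$ and all $u\in\mathbb R$.

**(B2)** $E\exp(|\epsilon_k|/s)\le2$ for $k\le K$, and $E\exp(|Z_j-\lambda_j|/s)\le2$ for $j\le K+1$.

**(B3)** $\mathrm{Var}(Z_j)\le V$ for $j\le K+1$.

Condition (B1) holds for the standard normal and logistic densities. After a change of units it holds for any density with a bounded analytic extension to a strip. Condition (B2) concerns the errors of the Kalman filter, not those of the NLEAF. Only $\log V$ enters the result, so exponentially unstable dynamics cost only further powers of $K$. Put
$$\ell=\log(e\,nKsV),\qquad \omega=\frac{sK^{9/2}\ell^3}{n}+\Big(\sum_{k\le K}\Delta_k\Big)^{1/3}\Big(\frac{K^4\ell^2}{n}\Big)^{2/3}.$$
Since $\Delta_k\le4s^2$, the second term is at most $2(sK^{9/2}\ell^2/n)^{2/3}$.

**Theorem 4.** *Assume (3) and (B1)–(B3). For all $n,K,p$, all $\alpha\in(0,1]$, all $B\ge1$ and every test function $\varphi$, the serial NLEAF satisfies the following.*

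*(a) Accuracy of the mean:*
$$E\big[B^2\wedge(\hat\mu-\mu)^2\big]\le(1+\alpha)\Delta+C(B^2+s^2\ell^2)\,\omega/\alpha .$$

*(b) Accuracy of the distribution:*
$$E|\hat F_u(\varphi|Y)-F_u(\varphi|Y)|\le E\eta(Y)+3\sqrt\Delta+Cs\ell\sqrt\omega .$$

*(c) Calibration:*
$$E\Big|\frac1n\sum_{i=1}^n\varphi(z^{(i)}-\hat\mu)-E\big(\varphi(Z-\hat\mu)\,\big|\,\mathcal S\big)\Big|\le C\sqrt\omega .$$

Part (c) has no bias term. The deviations of the ensemble reproduce the distribution of the filter's actual error, averaged over the data, however non-Gaussian the model is.

The proof does not propagate errors step by step. We show that $\theta^Tc_K$ can be described, on most observation sequences, by a number of bits polynomial in $K$. An error amplification that is exponential in $K$ costs only a factor $K$ in the number of digits stored. A union bound over all descriptions then excludes overfitting. Description length is used in a similar way in adaptive data analysis [7].

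**Corollary 5.** *If $X_0$ and the $W_k$ are Gaussian, the $\epsilon_k$ are standard normal, and (B2)–(B3) hold, then*
$$E|\hat F_u(\varphi|Y)-F_u(\varphi|Y)|\le C\,s^{3/2}K^{9/4}\ell^{5/2}\,n^{-1/2}.$$

This follows because all $\Delta_j$ and $\eta(y)$ vanish. For example, take $X\sim N(0,I_p)$ and $Y=X+N(0,I_p)$. The joint update collapses when $n\le2^{cp}$ with $c<1/2$. The serial update is consistent for each coordinate once $n\gg p^{9/2}\log^5p$.

More generally, in a static model with standard normal noise, $\partial m/\partial y_k=\mathrm{Cov}(X,h_k^TX|Y=y)$ is determined by $R_y$. Hence $\eta=0$ forces $m$ to be affine, and so $\Delta=0$. For such models satisfying (B2)–(B3), Theorem 4 gives consistency with polynomial $n$ in every case where (2) gives consistency.

## 4 Two examples

### 4.1 Independent non-Gaussian coordinates

The serial NLEAF can do strictly better than the Kalman filter while keeping a polynomial ensemble. The algorithm makes no use of the independence in the following model.

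**Proposition 6.** *Let the model be static with $K=p$ and $Y_k=X(k)+\epsilon_k$. Suppose the $X(k)$ are independent and centered with $|X(k)|\le1$, and the $\epsilon_k$ are standard normal. Let $Z$ be any coordinate of $X$, and put $\kappa=p^{9/2}\log^5(enp)/n$. Then*
$$E[1\wedge(\hat\mu-\mu)^2]\le C\kappa^{1/2},\qquad E|\hat F_u(\varphi|Y)-F_\infty(\varphi|Y)|\le C\kappa^{1/4}.$$

If $Z$ is nondegenerate, its posterior mean is bounded and nonconstant, hence not affine. So $\Delta>0$, and the large-ensemble mean of the EnKF is biased. Table 1 summarizes the case of identically distributed coordinates.

**Table 1: Three filters, without localization, in the model of Proposition 6.**

| Filter | Limit has the correct mean | Ensemble size to reach $F_\infty$ |
|---|---|---|
| EnKF | no | not reached |
| Joint NLEAF | yes | $e^{(I+o(1))p}$, necessary and sufficient |
| Serial NLEAF | yes | $n\gg p^{9/2}\log^5p$ is sufficient |

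### 4.2 A case where $\Delta$ cannot be removed

**Proposition 7.** *For each $K$, fix any randomized rule that computes an estimate $\hat z$ from $Y$ and from $n\le e^{K/32}$ independent draws of $X_0$. There are static models with standard normal noise, satisfying (B1)–(B3) with $V=1$ and $s\le C\sqrt K$, for which $\Delta\le1$ and*
$$E[4\wedge(\hat z-\mu)^2]\ge1-o(1)\qquad(K\to\infty).$$

For these models the remainder in Theorem 4(a) tends to zero with polynomial $n$. Hence no method that knows the forecast law only through subexponentially many samples can achieve a coefficient below 1 in front of $\Delta$.

## 5 Conclusion

The joint NLEAF converges under minimal conditions, but in product models it needs exponentially many particles. Under (B1)–(B3), the serial NLEAF matches the Kalman filter and is calibrated with polynomially many, and it can remove the bias of the Kalman mean.

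Several questions remain. The bias $\eta(y)$ is a real feature of first order updates, and we have not removed it. Theorem 4 does not cover repeated cycles with nonlinear dynamics, because (4) uses linearity. Its bounds are polynomial in $K$ rather than uniform, and we do not claim that the exponent $9/2$ is optimal.

## A Proofs

### A.1 Proofs of Theorem 1 and Corollary 2

Write $\hat m_n$ for $\hat m$. By (1), the particle $x_u^{(i)}$ differs from $m(y)+x^{(i)}-m(y^{(i)})$ by
$$(\hat m_n-m)(y)-(\hat m_n-m)(y^{(i)}).\tag{5}$$

*Part (a).* The strong law gives $\hat m_n(y)\to m(y)$. Applied conditionally on the first pair, it also gives $\xi_n:=1\wedge|(\hat m_n-m)(y^{(1)})|\to0$ a.s. Let $\mathcal E_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ pairs. For $n\ge n_1$,
$$\frac1n\sum_i1\wedge|(\hat m_n-m)(y^{(i)})|=E(\xi_n|\mathcal E_n)\le E\Big(\sup_{r\ge n_1}\xi_r\,\Big|\,\mathcal E_n\Big).$$
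Let $n\to\infty$, using reverse martingale convergence, and then let $n_1\to\infty$. The left side tends to $0$ a.s. The empirical law of the $x^{(i)}-m(y^{(i)})$ converges weakly to $R$ a.s., so (5) gives the weak convergence.

The total variation identity holds because $F_\infty$ and $F_u$ are the same shift of $R$ and $R_y$. If $X$ has a density, Fubini's theorem shows that $R$ has one, and the last claim follows from the portmanteau theorem.

*Part (b).* Since $E(1/L)\le1$, Jensen's inequality gives $\beta_n^2\ge E(1+n/L)^{-1}\ge1/(n+1)$. We may therefore assume $n\ge2$ and $\beta_n\le1$.

Fix a regular $y$. Put $L_j=g(y;x^{(j)})/\bar g(y)$, $\rho_y(x)=\theta^T(x-m(y))$, and $\beta(y)^2=E[(1+\rho^2)(1\wedge L/n)\,|\,Y=y]$. For $\psi\in\{1,\rho_y\}$ and an index set $J$ of size $n$ or $n-1$, let
$$T(\psi)=\frac1n\sum_{j\in J}\big(L_j\psi(x^{(j)})-E[\psi(X)|Y=y]\big).$$
Split each term according to whether $L_j\le n$. Bound the first part by its standard deviation and the second by twice its mean absolute value. Since $\psi^2$ and $|\psi|$ are at most $1+\rho_y^2$,
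$$E|T(\psi)|\le\beta(y)+2\beta(y)^2.$$

Now $\theta^T(\hat m-m)(y)=\sum_jL_j\rho_y(x^{(j)})/\sum_jL_j$, and $n^{-1}\sum_jL_j\ge1/4$ unless $|T(1)|>1/4$. With $J=\{1,\dots,n\}$ we get
$$1\wedge|\theta^T(\hat m-m)(y)|\le4|T(1)|+4|T(\rho_y)|.$$
At $y=Y$ this has expectation at most $24\beta_n$.

At $y=y^{(1)}$ take $J=\{2,\dots,n\}$. The same bound holds with the extra term $1\wedge4L_1|\rho_y(x^{(1)})|/n$, whose expectation is at most $2\beta_n^2$. This gives $26\beta_n$.

Finally, the average of $\varphi$ over the comparison particles has conditional mean $F_\infty(\varphi|Y)$ and standard deviation at most $1/(2\sqrt n)\le\beta_n$. Adding the three bounds and using (5) proves (b).

*Part (c).* We have $x_u^{(1)}-\hat m(y)=x^{(1)}-\hat m(y^{(1)})$. Evaluate $L_j$ and $\rho_j=\theta^T(x^{(j)}-m(y^{(1)}))$ at $y^{(1)}$. Then
$$|\theta^T(x^{(1)}-\hat m(y^{(1)}))|\le L_1^{-1}\sum_{j\ge2}L_j(|\rho_1|+|\rho_j|).$$
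Given the first pair, the right side has mean at most $nL_1^{-1}\big(|\rho_1|+E[|\rho|\,|\,Y=y^{(1)}]\big)$. Split on the event $L_1\le ne^t$. ∎

In Corollary 2, $\log L$ is a sum of $p$ i.i.d. terms with mean $I$, and the law of $\rho$ does not depend on $p$. In the first case $1\wedge L/n\to0$ in probability, so $\beta_n\to0$ by uniform integrability. In the second case, apply (c) with $t$ a small multiple of $p$. ∎

### A.2 Proof of Lemma 3

A deterministic shift of the state shifts the ensemble by the same amount. We therefore assume from now on that $EX_0=EW_k=0$. Set $c_0=0$ and define recursively
$$a_k^{(i)}=X_k^{(i)}-A_kc_{k-1}(Y^{(i)}),\qquad M_k(u)=\frac{\sum_ia_k^{(i)}g_k(u-h_k^Ta_k^{(i)})}{\sum_ig_k(u-h_k^Ta_k^{(i)})},$$
$$u_k(y)=y_k-h_k^TA_kc_{k-1}(y),\qquad c_k(y)=A_kc_{k-1}(y)+M_k(u_k(y)).$$

Suppose (4) holds at $k-1$, and put $c=A_kc_{k-1}(Y)$. Then $x_f^{(i)}=c+a_k^{(i)}$ and $\hat m_k(\cdot)=c+M_k(\cdot-h_k^Tc)$. Also
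$$y^{(i)}-h_k^Tc=h_k^Ta_k^{(i)}+\epsilon_k^{(i)}=u_k(Y^{(i)}).$$
Substituting in the update gives (4) at $k$, with $r_k^{(i)}=a_k^{(i)}-M_k(u_k(Y^{(i)}))$.

Condition on the $a_k^{(i)}$, which are independent of the $\epsilon_k^{(i)}$, and pick an index $i$ uniformly at random. By Bayes' rule, $M_k(u)$ is exactly the conditional mean of $a_k^{(i)}$ given $u_k(Y^{(i)})=u$. By this and exchangeability, for every vector $v$ and Borel function $\psi$,
$$E(v^Tr_k^{(1)})^2\le E\big(v^Ta_k^{(1)}-\psi(u_k(Y^{(1)}))\big)^2.\tag{6}$$

Suppose the covariance bound holds at $k-1$; at $0$ it is an equality. Since $a_k^{(1)}=A_kr_{k-1}^{(1)}+W_k^{(1)}$ with $W_k^{(1)}$ independent and centered,
$$E\,a_k^{(1)}a_k^{(1)T}\preceq P_k^f:=A_kP_{k-1}A_k^T+\mathrm{Cov}(W_k).\tag{7}$$
Take $\psi(u)=v^TG_ku$ in (6), where $G_k$ is the Kalman gain. This gives
$$E\,r_k^{(1)}r_k^{(1)T}\preceq(I-G_kh_k^T)P_k^f(I-G_kh_k^T)^T+\mathrm{Var}(\epsilon_k)G_kG_k^T=P_k.\qquad∎$$

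### A.3 Proof of Theorem 4

Set $h_{K+1}=\theta$, $A_{K+1}=I$ and $\Phi_{jk}=A_j\cdots A_{k+1}$. The NLEAF predictor of $Z_j$ is
$$\hat\mu_j(y)=h_j^TA_jc_{j-1}(y)=\sum_{k<j}h_j^T\Phi_{jk}M_k(u_k(y)),\qquad u_k(y)=y_k-\hat\mu_k(y),\tag{8}$$
and $\hat\mu=\hat\mu_{K+1}(Y)$.

Let $\rho_j=Z_j-\mu_j$ and $v_j=E(\rho_j^2|Y_1,\dots,Y_{j-1})$. Write $\rho_{ji}$ and $v_{ji}$ for their values on copy $i$, and put
$$d_{ji}=(\hat\mu_j-\mu_j)(Y^{(i)}),\qquad Q_j=\sum_id_{ji}^2.$$
By (7) and Lemma 3, $E(\rho_{j1}-d_{j1})^2\le E(Z_j-\lambda_j)^2=E\rho_j^2+\Delta_j$. Hence $EQ_j<\infty$ and
$$\Delta_j':=\big(E(\rho_{j1}-d_{j1})^2-E\rho_j^2\big)^+\le\Delta_j.\tag{9}$$
For $k<j$ let $w_{jk}^{(i)}=h_j^T\Phi_{jk}a_k^{(i)}$. Since $P_k^f\preceq\mathrm{Cov}(X_k)$, (7) and (B3) give $E(w_{jk}^{(i)})^2\le V$.

**Step 1: a likely event.** Put $N=e^\ell$, $b=30s\ell$ and $\zeta_j=Z_j-\lambda_j$. We have $\rho_j=\zeta_j-E(\zeta_j|Y_1,\dots,Y_{j-1})$. So (B2), with the Cauchy–Schwarz and Jensen inequalities, gives
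$$E\exp(|\rho_j|/2s)\le2,\qquad Ev_j^r\le E\zeta_j^{2r}\le2(2rs)^{2r}.$$
Let $\Omega_0$ be the event that, for all indices,
$$|w_{jk}^{(i)}|\le N^4,\quad|\epsilon_k^{(i)}|\le b,\quad g_k(\epsilon_k^{(i)})\ge N^{-8},\quad|\rho_{ji}|\le b,\quad v_{ji}\le b^2.$$
For fixed indices, these fail with probability at most $VN^{-8}$, $2N^{-30}$, $2N^{-30}+2bN^{-8}$, $2N^{-15}$ and $2N^{-8}$ respectively. For the last one, take $r=\lceil4\ell\rceil$. A union bound and Cauchy–Schwarz give
$$P(\Omega_0^c)\le CN^{-6},\qquad E\Big[1_{\Omega_0^c}\sum_i\rho_{ji}^2\Big]\le Cns^2N^{-3}\le C.\tag{10}$$

**Step 2: a finite family of descriptions.** Let $\mathcal A$ be the class of smooth $f:\mathbb R\to\mathbb R$ with $|f^{(r)}|\le r!$ for all $r\ge0$. Fix a number $t\ge6b$, to be chosen in Step 4, and put $\tau=N^{-10}$ and $\delta=N^{-16K-10}$.

On $[-t,t]$, the class $\mathcal A$ has a uniform $\delta$-net of log-cardinality at most $Ct\log^2(1/\delta)$, as in [11]. To see this, cover $[-t,t]$ by unit intervals and on each keep $\lceil\log_2(2/\delta)\rceil$ Taylor terms at the midpoint. The remainder is at most $\delta/2$. The coefficients lie in $[-1,1]$, and rounding them to multiples of $\delta/4$ costs at most another $\delta/2$.

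A *code* $\gamma$ is a choice of net elements $\tilde D_k$ for $k\le K$ and $\tilde U_{jk}$ for $k<j\le K+1$. The set of codes is deterministic, and its log-cardinality is at most
$$H:=CtK^4\ell^2 .$$
Each code defines sets $\mathcal D_j\subset\mathbb R^K$ and functions $\tilde\mu_j$ on $\mathcal D_j$. Start from $\mathcal D_1=\mathbb R^K$ and $\tilde\mu_1=0$, write $\tilde u_k=y_k-\tilde\mu_k(y)$, and set
$$\mathcal D_{k+1}=\{y\in\mathcal D_k:|\tilde u_k|\le t,\ \tilde D_k(\tilde u_k)\ge\tau\},\qquad\tilde\mu_j=N^4\sum_{k<j}\frac{\tilde U_{jk}(\tilde u_k)}{\tilde D_k(\tilde u_k)}.$$
Both $\mathcal D_j$ and $\tilde\mu_j$ depend only on $y_1,\dots,y_{j-1}$.

On $\Omega_0$, condition (B1) shows that
$$D_k(u)=\frac1n\sum_ig_k(u-h_k^Ta_k^{(i)}),\qquad U_{jk}(u)=\frac1{nN^4}\sum_iw_{jk}^{(i)}g_k(u-h_k^Ta_k^{(i)})$$
belong to $\mathcal A$, so they are 1-Lipschitz. Also $|U_{jk}|\le D_k$ and $h_j^T\Phi_{jk}M_k=N^4U_{jk}/D_k$. Let $\hat\gamma$ be the first code, in a fixed ordering, that approximates all these functions within $\delta$ on $[-t,t]$.

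For this code and $y\in\mathcal D_j$, put $e_k=|\tilde\mu_k(y)-\hat\mu_k(y)|=|\tilde u_k-u_k|$. For $k<j$, both $|\tilde U_{jk}(\tilde u_k)-U_{jk}(u_k)|$ and $|\tilde D_k(\tilde u_k)-D_k(u_k)|$ are at most $\delta+e_k$. The identity
$$\frac{\tilde U}{\tilde D}-\frac UD=\frac{\tilde U-U+(U/D)(D-\tilde D)}{\tilde D}$$
and (8) then give $e_j\le2N^{14}\sum_{k<j}(\delta+e_k)$. By induction,
$$\delta+e_j\le\delta(1+2N^{14})^{j-1}\le\tau\qquad\text{on }\mathcal D_j.\tag{11}$$

**Step 3: copies that the code does not describe.** Work on $\Omega_0$ with the code $\hat\gamma$. Keeping only the $i$th term of $D_k$ gives
$$D_k(u_k(Y^{(i)}))\ge g_k(\epsilon_k^{(i)})/n\ge2\tau .$$
So if $|u_k(Y^{(i)})|\le t-1$ for all $k$, then (11) shows inductively that $Y^{(i)}\in\mathcal D_{K+1}$. Moreover $u_k(Y^{(i)})=\epsilon_k^{(i)}+\rho_{ki}-d_{ki}$. Since $t\ge6b$, the inequality $|u_k(Y^{(i)})|>t-1$ forces $|d_{ki}|\ge t/2$.

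Let $n_0$ be the number of $i$ with $Y^{(i)}\notin\mathcal D_{K+1}$, and set $n_0=0$ off $\Omega_0$. We have shown that
$$n_0\le4t^{-2}\sum_{k\le K}Q_k.\tag{12}$$

**Step 4: the error on the copies.** Fix $j$ and $\alpha\in(0,1/2]$, and let $\nu=\alpha/(4b^2)$. For a fixed code put $\tilde d_i=(\tilde\mu_j-\mu_j)(Y^{(i)})$ if $Y^{(i)}\in\mathcal D_j$, and $\tilde d_i=0$ otherwise. Define
$$S_\gamma=\sum_i\Big[\nu\rho_{ji}\tilde d_i-\tfrac12\nu^2\tilde d_i^2(\rho_{ji}^2+v_{ji})\Big].$$
The summands are independent. Given the first $j-1$ observations of copy $i$, the variable $\tilde d_i$ is fixed and $\rho_{ji}$ is centered with variance $v_{ji}$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ therefore gives $Ee^{S_\gamma}\le1$, a self-normalized bound of the type in [4]. Thus $\xi=\max_\gamma S_\gamma^+$ satisfies $E\xi\le\log(1+e^H)\le2H$.

On $\Omega_0$, applying $S_\gamma\le\xi$ to $\hat\gamma$ yields
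$$2\sum_i\rho_{ji}\tilde d_i\le\frac\alpha2\sum_i\tilde d_i^2+\frac{8b^2\xi}\alpha .$$
If $Y^{(i)}\in\mathcal D_j$, then (11) gives $|\tilde d_i-d_{ji}|\le\tau$, and so $\tilde d_i^2\le2d_{ji}^2+2\tau^2$. For the at most $n_0$ other copies, and for all copies off $\Omega_0$, use $2\rho d\le\alpha d^2+\rho^2/\alpha$. Since $n\tau\le1$, on the whole probability space we obtain
$$2\sum_i\rho_{ji}d_{ji}\le\alpha Q_j+\frac{Cb^2}\alpha(\xi+n_0+1)+\frac1\alpha1_{\Omega_0^c}\sum_i\rho_{ji}^2 .$$
Now $Q_j=\sum_i[(\rho_{ji}-d_{ji})^2-\rho_{ji}^2]+2\sum_i\rho_{ji}d_{ji}$. Taking expectations and using (9) and (10),
$$(1-\alpha)EQ_j\le n\Delta_j'+Cb^2(H+En_0)/\alpha.\tag{13}$$

Put $\Sigma=\sum_{k\le K}\Delta_k$ and $q=\sum_{k\le K}EQ_k$. Sum (13) over $j\le K$ with $\alpha=1/2$ and use (12). For a universal $C_1$,
$$q\le2n\Sigma+C_1b^2K(H+4q/t^2).$$
If $t^2\ge8C_1b^2K$, then $q\le4n\Sigma+2C_1b^2KH$, and hence $En_0\le16n\Sigma/t^2+H$. Choose
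$$t=C_2b\sqrt K+\big(n\Sigma/(K^4\ell^2)\big)^{1/3},\qquad C_2=\max(6,\sqrt{8C_1}).$$
Then $H+En_0\le Cn\omega$, and (13) becomes
$$Ed_{j1}^2=\frac{EQ_j}n\le\frac{\Delta_j'}{1-\alpha}+\frac{Cb^2\omega}\alpha,\qquad j\le K+1.\tag{14}$$

**Step 5: the error on the actual data.** Let $\mathbb P$ denote integration over the law of $(Z,Y)$ with $\mathcal S$ held fixed, and $\mathbb P_n$ the average over the copies. Suppose a function $\psi_\gamma$ with values in $[0,1]$ is attached to each code. For $\alpha\in(0,1]$, convexity gives
$$\mathbb Pe^{-\alpha\psi_\gamma}\le1-(1-e^{-\alpha})\mathbb P\psi_\gamma\le\exp\Big(-\frac{\alpha\,\mathbb P\psi_\gamma}{1+\alpha}\Big).$$
Taking the maximum over codes as in Step 4, we get a variable $\xi'\ge0$ with $E\xi'\le2H$ such that
$$\mathbb P\psi_\gamma\le(1+\alpha)\mathbb P_n\psi_\gamma+\frac{2\xi'}{\alpha n}\qquad\text{for all }\gamma.\tag{15}$$

Take $\psi_\gamma=1\wedge B^{-2}(\tilde\mu_{K+1}-\mu)^2$ on $\mathcal D_{K+1}$ and $\psi_\gamma=1$ elsewhere. The map $x\mapsto B^2\wedge x^2$ is $2B$-Lipschitz, so on $\Omega_0$ (11) gives
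$$\mathbb P[B^2\wedge(\hat\mu-\mu)^2]\le B^2\,\mathbb P\psi_{\hat\gamma}+2B\tau,\qquad B^2\,\mathbb P_n\psi_{\hat\gamma}\le\frac{Q_{K+1}+B^2n_0}n+2B\tau .$$
Combine these with (10), (14) and (15), noting that $\omega\ge1/n$. For $\alpha\le1/2$,
$$E[B^2\wedge(\hat\mu-\mu)^2]\le\frac{1+\alpha}{1-\alpha}\Delta_{K+1}'+\frac{C(B^2+b^2)\omega}\alpha.\tag{16}$$
Since $(1+\alpha)/(1-\alpha)\le1+4\alpha$, replacing $\alpha$ by $\alpha/4$ proves (a).

**Step 6: distribution and calibration.** By (4),
$$z^{(i)}=\mu+\rho_{K+1,i}+(\hat\mu-\mu)-d_{K+1,i}.$$
Given $Y$, the variables $\mu+\rho_{K+1,i}$ are i.i.d. with law $F_\infty(\cdot|Y)$. Hence
$$E|\hat F_u(\varphi|Y)-F_\infty(\varphi|Y)|\le\frac1{2\sqrt n}+E[1\wedge|\hat\mu-\mu|]+E|d_{K+1,1}|\le3\sqrt{\Delta_{K+1}'}+Cb\sqrt\omega.\tag{17}$$
The last step uses (14) with $\alpha=1/2$, and (16) with $\alpha=1/4$ and $B=1$. Since $|F_\infty(\varphi|y)-F_u(\varphi|y)|\le\eta(y)$, part (b) follows.

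For (c), note that $z^{(i)}-\hat\mu=Z^{(i)}-\hat\mu_{K+1}(Y^{(i)})$. Let $\chi_\gamma(z,y)=\varphi(z-\tilde\mu_{K+1}(y))$ for $y\in\mathcal D_{K+1}$, and $\chi_\gamma=0$ otherwise. On $\Omega_0$, by (11), the absolute difference in (c) is at most
$$\max_\gamma|(\mathbb P_n-\mathbb P)\chi_\gamma|+\mathbb P(\mathcal D_{K+1}^c)+n_0/n+2\tau,$$
where $\mathcal D_{K+1}$ belongs to $\hat\gamma$. By Hoeffding's maximal inequality, the first term has mean at most $C\sqrt{H/n}$. Applying (15) to the indicators of $\mathcal D_{K+1}^c$ with $\alpha=1$ bounds the second term by $2(n_0+\xi')/n$. With (10), the expectation in (c) is at most $C(\sqrt\omega+\omega)$. It is also at most 1, which proves (c). ∎

### A.4 Proof of Proposition 6

Here $s\le C$ and $V=1$. For $j\le K$ we have $\lambda_j=\mu_j=0$, so $\Delta_j=0$ and $\ell^2\omega\le C\kappa$. We may assume $\kappa\le1$.

Let $Z=X(k)$ and $d=d_{k1}$. By (14), $Ed^2\le C\kappa$. On the first copy,
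$$a_k^{(1)}(k)=Z^{(1)}-d,\qquad u_k(Y^{(1)})=Y_k^{(1)}-d.$$
Let $\psi(u)=E(Z|Y_k=u)$, so that $\mu=\psi(Y_k)$ and $\psi'(u)=\mathrm{Var}(Z|Y_k=u)\in[0,1]$. Then
$$\big|a_k^{(1)}(k)-\psi(u_k(Y^{(1)}))\big|\le|\rho_{K+1,1}|+|d|.$$
Apply (6) with this $\psi$ at step $k$, and with $\psi=0$ at every later step. This gives
$$E\big(r_K^{(1)}(k)\big)^2\le E(|\rho_{K+1,1}|+|d|)^2\le E\rho_{K+1}^2+C\kappa^{1/2}.$$
Thus $\Delta_{K+1}'\le C\kappa^{1/2}$, and (16) and (17) give the two claims. ∎

### A.5 Proof of Proposition 7

Let $K$ be large and $M=\lceil e^{K/16}\rceil$. By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of $\{\pm1\}^K$. A greedy choice therefore gives $v_1,\dots,v_M\in\{\pm1\}^K$ with $|v_a-v_{a'}|^2\ge K$ for $a\ne a'$. For signs $\sigma_1,\dots,\sigma_M$ and a uniform index $J$, let
$$X_0=(v_J,\sigma_J),\qquad Y=v_J+\epsilon,\qquad Z=\sigma_J,$$
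where $\epsilon\sim N(0,I_K)$.

Clearly we may take $V=1$, and $\Delta\le1$. Write $\lambda_j=EZ_j+w^T(Y-EY)$. Since $\mathrm{Cov}(Y)\succeq I$, we have $|w|\le1$. Hence $|Z_j-\lambda_j|\le2+2\sqrt K+|w^T\epsilon|$, and (B2) holds with $s\le C\sqrt K$.

The nearest $v_a$ to $Y$ differs from $v_J$ with probability at most $Me^{-K/8}$. So $E(Z-\mu)^2=o(1)$, uniformly in the signs.

Let $\bar z$ be $\hat z$ clipped to $[-1,1]$, and choose the signs independently and uniformly. With probability at least $1-n/M$, the index $J$ is not among the $n$ sampled indices. On that event $\sigma_J$ is a fair sign independent of everything the rule sees. Therefore some fixed choice of signs has $E(\bar z-Z)^2\ge1-n/M$. For that choice,
$$E[4\wedge(\hat z-\mu)^2]\ge E(\bar z-\mu)^2=E(\bar z-Z)^2-E(Z-\mu)^2\ge1-o(1).\qquad∎$$
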